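# The Adaptive Policy of AE-SAM Pumps the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

AE-SAM makes a sharpness-aware (SAM) update only when the squared gradient norm is large relative to its own moving average. At the edge of stability, this norm measures an oscillation that the SAM update itself amplifies, so the policy closes a feedback loop. We determine what this loop does for full-batch training in a symmetric valley. For every switching policy, the flatness of the final minimum is governed by one number: the share of squared gradient norm that falls on SAM steps, minus the fraction of SAM steps. With perturbation radius $\rho$, SAM and its random and periodic schedules reduce sharpness by $O(\rho)$. AE-SAM reduces it by order $\rho^{2/3}$ with half as many SAM updates. With a longer moving average, it reaches order $\rho^{1/2}$ with a vanishing fraction of SAM updates. This last rate is optimal among all policies, including its constant.

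## 1 Introduction

Sharpness-aware minimization (SAM) (Foret et al., 2021) needs two gradients per update, where empirical risk minimization (ERM) needs one. Jiang et al. (2023) reduce this cost with AE-SAM, which computes the second gradient only if the first is unusually large. They regard the gradient norm as a reading of local sharpness and the policy as a way to skip unnecessary work. Yet in all eight of their noise-free CIFAR comparisons, AE-SAM is more accurate than the method that it abbreviates.

The gradient norm is not a passive reading. Full-batch training typically reaches the edge of stability (Cohen et al., 2021), where the iterates bounce across a valley and the gradient norm is the amplitude of the bounce. A SAM update enlarges the bounce and thereby affects the next decision of the policy. We ask what this feedback does. In particular, **can a policy that only omits SAM updates reach flatter minima than SAM, and by how much?**

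The policy turns out to push the sharpness oscillation in step with its motion, as one pushes a swing. The pushes accumulate until they balance a weak damping.

We make four contributions. (i) We prove a formula for the flatness reached by an arbitrary policy, and deduce an upper bound of order $\rho^{1/2}$. (ii) We show that AE-SAM with a fixed forgetting rate is a thermostat: it turns on at the stability edge of ERM and off at that of SAM. Its gain has order $\rho^{2/3}$. (iii) We show that AE-SAM with a long memory attains the upper bound. (iv) Results (i)–(iii) hold over an infinite horizon in symmetric valleys. We also prove the pumping effect without symmetry, over any fixed number of cycles.

**Notations.** Vectors and matrices are bold. We write $\Delta f_t=f_{t+1}-f_t$ and $z_+=\max(z,0)$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\rho\to0$, with the loss $F$, the step size and any fixed policy parameters held constant. They are uniform in time and in the slope $\varepsilon$ introduced below. The constant $C$ may change from line to line.

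## 2 Related Work

Let $\mathbf g_t=\nabla\mathcal L(\mathbf w_t)$. A *policy* is any rule for choosing $\xi_t\in\{0,1\}$ in
$$\mathbf w_{t+1}=\mathbf w_t-\eta\nabla\mathcal L(\mathbf w_t+\rho\,\xi_t\,\mathbf g_t).\tag{1}$$
The perturbation is unnormalized, as in Algorithm 1 and the convergence theorem of Jiang et al. (2023).

**Switching between SAM and ERM.** SS-SAM (Zhao et al., 2022) draws $\xi_t$ by independent coin flips. LookSAM (Liu et al., 2022) combines a periodic schedule with gradient reuse. AE-SAM starts from $\mu_{-1}=0$ and $\sigma_{-1}^2=e^{-10}$, and sets
$$\mu_t=\delta\mu_{t-1}+(1-\delta)\|\mathbf g_t\|^2,\qquad d_t=\|\mathbf g_t\|^2-\mu_t,\qquad \sigma_t^2=\delta\sigma_{t-1}^2+(1-\delta)d_t^2 .$$
It takes $\xi_t=1$ exactly when $d_t\ge c_t\sigma_t$. The convergence bound of Jiang et al. depends on the policy only through the fraction of SAM updates.

**Edge of Stability.** ERM is stable below the sharpness $2/\eta$. Agarwala and Dauphin (2023) show that unnormalized SAM moves this edge to the solution of $\eta\lambda(1+\rho\lambda)=2$, a relative reduction of about $2\rho/\eta$. They also observe that a single scheduled switch moves training from one edge to the other. Long and Bartlett (2024) find the edge of normalized SAM.

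Damian et al. (2023) derive the oscillator that governs ERM at the edge, along with its conserved energy. Our coordinates and energy are adapted from theirs. Berthier (2026) computes the slow variation of this energy perturbatively and finds that its sign depends on the loss. These works do not treat switching driven by the gradient norm.

**Flattening by Instability.** Loss spikes reduce sharpness through the catapult mechanism (Lewkowycz et al., 2020), and a slow passage through period doubling delays the instability (Baesens, 1991). Roulet et al. (2024) study feedback from curvature to the step size. Normalized SAM flattens by a different mechanism, a bounce that persists after the loss is fitted (Bartlett et al., 2023; Wen et al., 2023). Driving an oscillator by state-dependent switching is classical in control (Åström and Furuta, 2000).

## 3 Main Results

We first define the setting and the flatness measure (Section 3.1). We then treat arbitrary policies (Section 3.2), AE-SAM (Section 3.3) and losses without symmetry (Section 3.4). The proofs are in Appendix A.

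### 3.1 Flatness Measure

Write $\mathbf w=(\mathbf a,b)\in\mathbb R^D\times\mathbb R$, and let
$$\mathcal L(\mathbf w)=F(\mathbf a,b)-\varepsilon b .$$
The function $F$ is a valley with floor $\mathbf a=\mathbf 0$. The slope $\varepsilon>0$ models progressive sharpening.

**Assumption 3.1 (Symmetric valley).** $F$ is smooth near the origin, $F(-\mathbf a,b)=F(\mathbf a,b)$ and $F(\mathbf 0,b)=0$. The matrix $\mathbf H(b)=\nabla^2_{\mathbf a}F(\mathbf 0,b)$ is positive definite. Its top eigenvalue $\lambda(b)$ is simple, with smooth unit eigenvector $\mathbf u(b)$, and satisfies $\lambda(0)=2/\eta$ and $\lambda'(0)>0$.

**Assumption 3.2 (Damping).** Define $\theta$ by $F(s\mathbf u(0),0)=\frac12\lambda(0)s^2+\frac14\theta s^4+O(s^6)$. Then
$$\gamma:=\frac{\lambda''(0)-4\theta}{2\eta\lambda'(0)^2}-1>0 .$$

The second assumption makes the sharpness oscillations of ERM lose energy. Put $\alpha=\mathbf u(b)^\top\mathbf a$, $\mathbf a^\perp=\mathbf a-\alpha\mathbf u(b)$, and
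$$r=\rho/\eta,\qquad \kappa=8r,\qquad h=2\eta^2\lambda'(0)\,\varepsilon .$$
We assume $0<h\le\kappa^2$. The initial point is fixed and sufficiently close to the origin, with $\alpha_0\ne0$ and $\|\mathbf a_0^\perp\|\le|\alpha_0|^3$. The last condition is vacuous when $D=1$.

Suppose that progressive sharpening ends at step $\tau$. That is, run (1) on $\mathcal L$ for $\tau$ steps, and then on $F$ with any sequence of SAM and ERM updates. The iterates converge to a minimum $(\mathbf 0,b_\infty)$ of $F$ (Lemma A.4). Its *flatness gain* is the relative reduction in sharpness, $\Gamma_\tau$. Since the gain depends on the phase of the oscillation at time $\tau$, we also average over $\tau$:
$$\Gamma_\tau=1-\frac{\lambda(b_\infty)}{2/\eta},\qquad \mathrm{RMS}_T=\Big(\frac1T\sum_{\tau<T}\Gamma_\tau^2\Big)^{1/2}.$$

### 3.2 A Law for Every Policy

Along the run on $\mathcal L$, define the fraction of SAM updates and its gradient-weighted version:
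$$\zeta_T=\frac1T\sum_{t<T}\xi_t,\qquad \hat\zeta_T=\frac{\sum_{t<T}\xi_t\|\mathbf g_t\|^2}{\sum_{t<T}\|\mathbf g_t\|^2}.$$

**Theorem 3.3.** *Uniformly over all policies,*
$$\limsup_{T\to\infty}\left|\,\mathrm{RMS}_T-\sqrt{\frac{r}{2\gamma}\,(\hat\zeta_T-\zeta_T)_+}\,\right|=O(r).$$

**Corollary 3.4.** *Every policy has $\limsup_T\mathrm{RMS}_T\le\sqrt{r/(2\gamma)}+O(r)$. ERM, SAM, SS-SAM (almost surely) and every schedule of fixed period have $\limsup_T\mathrm{RMS}_T=O(r)$.*

Thus a gain of larger order than $r$ requires SAM updates to be correlated with the squared gradient norm. This is the statistic that AE-SAM monitors.

To see the reason, introduce the rescaled sharpness and squared amplitude
$$y=2\eta\lambda'(0)\,b,\qquad x=\eta^2\lambda'(0)\lambda'(b)\,\alpha^2 .$$
To leading order, $\Delta y=h-x$ and $\Delta\log x=y+\kappa\xi$. The edges of ERM and SAM are at $y=0$ and $y\approx-\kappa$. Let
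$$V(x)=x-h-h\log(x/h).$$
At this order, the energy $\frac12y^2+V(x)$ changes by $\kappa\xi(x-h)$ per step, and the time average of $x$ is $h$. Using SAM at every step therefore supplies no net energy, whereas using it only when $x$ is large does.

### 3.3 The Adaptive Policy

We call the gains *asymptotically uniform on $[0,\Gamma_*]$* if $\limsup_\tau\Gamma_\tau=(1+o(1))\Gamma_*$ and, for each $z\in[0,1]$, every limit point of $\frac1T\#\{\tau<T:\Gamma_\tau\le z\Gamma_*\}$ equals $z+o(1)$.

**Theorem 3.5 (Fixed memory).** *Fix $\delta\in(0,1)$ and $\bar c<1$. Run AE-SAM with $|c_t|\le\bar c$ and $|c_{t+1}-c_t|\le r$.*

*(a) The sharpness $\lambda(b_t)$ oscillates forever. In every late cycle, SAM is used from the time the rising sharpness passes the edge of ERM until the falling sharpness passes the edge of SAM, and ERM is used otherwise. Exceptions occur only within $o(r)$ of the two edges.*

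*(b) Every limit point of $\zeta_T$ equals $\frac12+o(1)$.*

*(c) The gains are asymptotically uniform on $[0,\Gamma_*]$, where*
$$\Gamma_*=\Big(\frac{3r^2}{2\gamma}\Big)^{1/3}.$$

Jiang et al. use $\delta=0.9$ and slowly lower $c_t$ from $1$ to $-1$. The limits above depend neither on $\delta$ nor on the position of the threshold inside this interval.

**Theorem 3.6 (Long memory).** *Run AE-SAM with $r\le1-\delta=o(\sqrt r)$ and with thresholds $c_t\ge0$ bounded by a fixed constant. Then $\limsup_T\zeta_T=o(1)$, and the gains are asymptotically uniform on $[0,\Gamma_*]$, where*
$$\Gamma_*=\Big(\frac{3r}{2\gamma}\Big)^{1/2}.$$
*Every limit point of $\mathrm{RMS}_T$ equals $(1+o(1))\sqrt{r/(2\gamma)}$, which matches Corollary 3.4.*

The upper bound also applies to policies that know the entire loss. AE-SAM matches it from gradient norms alone.

### 3.4 Losses without Symmetry

In this subsection, $F$ is any smooth function with a local minimum at the origin whose Hessian $\mathbf H$ has the simple top eigenvalue $2/\eta$, with unit eigenvector $\mathbf u$. Let $\boldsymbol\Pi$ project orthogonally onto $\ker\mathbf H$, and let $\mathbf v=\boldsymbol\Pi\nabla^3F(\mathbf 0)[\mathbf u,\mathbf u]$. Take $\mathcal L=F+\rho^2R$, where $R$ is smooth and sharpens progressively: $\mathbf v^\top\nabla R(\mathbf 0)<0$. Redefine
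$$y=2\eta\,\mathbf v^\top(\mathbf w-\tfrac\eta2\mathbf g),\qquad x=\tfrac14\eta^4\|\mathbf v\|^2(\mathbf u^\top\mathbf g)^2,\qquad h=-2\eta^2\rho^2\,\mathbf v^\top\nabla R(\mathbf 0).$$
Let $E^\chi=\frac12(y+\kappa\chi)^2+V(x)$ for $\chi\in\{0,1\}$.

**Theorem 3.7.** *Start at $\rho\bar{\mathbf w}$, where $\bar{\mathbf w}\in\mathbb R\mathbf u\oplus\ker\mathbf H$, $\mathbf u^\top\bar{\mathbf w}\neq0$ and $\eta^2\mathbf v^\top\bar{\mathbf w}<-4$, so that training begins below both edges. Run AE-SAM as in Theorem 3.5. For each fixed $j$, at the $j$-th upward crossing of $y=0$,*
$$E^0=E^0_{t=0}+(j-1)\kappa^2+o(\kappa^2).$$
*In contrast, over $O(1/\rho)$ steps, ERM conserves $E^0$ and SAM conserves $E^1$ up to $o(\kappa^2)$.*

## 4 Example and Scope

**Example.** The one-neuron loss $F(a,b)=\log\cosh(ab)$ is of the kind studied by Ahn et al. (2023). Its edge is at $b=\sqrt{2/\eta}$. After translating this point to the origin, we have $\lambda''=2$, $2\eta\lambda'^2=16$ and $\theta=-4/(3\eta^2)$. Hence $\gamma=\frac1{3\eta^2}-\frac78$, and both assumptions hold for $\eta\le0.6$. The table collects the limits proved above.

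| Policy | Fraction of SAM updates | RMS flatness gain |
|---|---|---|
| SAM | $1$ | $O(r)$ |
| Random or periodic | any | $O(r)$ |
| AE-SAM, fixed memory | $\to1/2$ | $\sim3^{-1/2}\big(3r^2/(2\gamma)\big)^{1/3}$ |
| AE-SAM, long memory | $\to0$ | $\sim\big(r/(2\gamma)\big)^{1/2}$, optimal |

**Scope.** The gain comes with recurring loss spikes. While the slope is present, the time-averaged sharpness is within $O(r)$ of $2/\eta$ for every policy. AE-SAM ends in a flatter minimum because its oscillation is wider, and because an excursion above the edge is reflected below it by the last spike.

In Theorems 3.5 and 3.6, the bounce becomes exponentially small between spikes, and additive noise would prevent this. We make no claim about small batches, momentum or normalized perturbations, so the theorems do not by themselves explain the CIFAR accuracies. We report no experiments.

## 5 Conclusion

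At the edge of stability, the policy of AE-SAM acts as a feedback controller. In a damped symmetric valley, it raises the flatness gain from $O(\rho)$ to order $\rho^{2/3}$. A longer memory raises it to order $\rho^{1/2}$, the most that any rule for switching between SAM and ERM can achieve.

## A Proofs

### A.1 Normal Form and Energy

We omit time indices where possible and mark the next iterate by a superscript $+$. Set
$$m=x+h,\qquad n=y^2+x+\kappa^2,\qquad \varphi(y)=2\log(\eta\lambda(b)-1)=y+O(y^2).$$
We repeatedly use $m\le n$ and $h\le\kappa^2\le\kappa\sqrt n$. The first two lemmas also allow $h=0$, with $V(x)=x$.

**Lemma A.1.** *There are constants $K,n_*>0$ such that, while $n\le n_*$, the cone*
$$\alpha\neq0,\qquad \|\mathbf a^\perp\|\le K(x+\kappa^2)|\alpha|$$
*is invariant under both updates. It contains the initial point. In this cone, for a smooth function $\psi>0$,*
$$\Delta y=h-x+O\big(x(x+\kappa)\big),\tag{2}$$
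$$P:=\Delta\log x=\varphi(y)-(1+\gamma)x+\kappa\xi+O\big(\sqrt n\,(x+\kappa)\big),\tag{3}$$
$$G:=\|\mathbf g\|^2-\varepsilon^2=\psi(y)\,x\,\big(1+O(x+\kappa^2)\big).\tag{4}$$

*Proof.* By symmetry,
$$\nabla_{\mathbf a}F=\mathbf H(b)\mathbf a+\mathbf f(\mathbf a)+O(|b|\|\mathbf a\|^3+\|\mathbf a\|^5),\qquad \partial_bF=\tfrac12\mathbf a^\top\mathbf H'(b)\mathbf a+O(\|\mathbf a\|^4).$$
Here $\mathbf f$ is a homogeneous cubic with $\mathbf u(0)^\top\mathbf f(\mathbf u(0))=\theta$. Suppose that the ratio $\varrho=\|\mathbf a^\perp\|/|\alpha|$ is at most $1$, so that $\|\mathbf a\|^2\asymp x$. The perturbed point in (1) is
$$\big((\mathbf I+\rho\xi\mathbf H)\mathbf a+O(\kappa\|\mathbf a\|^3),\ b+O(\kappa m)\big).$$
Therefore
$$\mathbf a^+=[\mathbf I-\eta\mathbf H(\mathbf I+\rho\xi\mathbf H)]\mathbf a-\eta\mathbf f(\mathbf a)+O\big(|\alpha|(\kappa m+x\sqrt n)\big),$$
$$b^+=b+\eta\varepsilon-\tfrac\eta2\mathbf a^\top\mathbf H'(b)\mathbf a+O\big(x(x+\kappa)\big).$$

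The bracketed matrix acts on $\mathbf u(b)$ as $-1+O(\sqrt n)$. On the orthogonal complement, its norm is at most a constant below $1$. The other terms of $\mathbf a^+$, and the rotation of $\mathbf u(b)$, have relative size $O(m)$. Hence $\varrho^+\le\vartheta\varrho+Cm$ with $\vartheta<1$, while $x+\kappa^2$ changes by a factor $1+O(\sqrt n)$. Choosing $K$ large and then $n_*$ small proves the claims about the cone.

In the cone, $\mathbf a^\top\mathbf H'\mathbf a=\lambda'(b)\alpha^2(1+O(x+\kappa^2))$, which gives (2). Since $\mathbf u'\perp\mathbf u$, the rotation of $\mathbf u$ changes $\alpha^+$ by only $O(m(x+\kappa^2)|\alpha|)$. Using $\eta\rho\lambda^2=\frac\kappa2(1+O(|y|))$, we get
$$2\log|\alpha^+/\alpha|=\varphi(y)+\kappa\xi+\frac{2\theta}{\eta\lambda'(0)^2}\,x+O\big(\sqrt n(x+\kappa)\big).$$
By (2), $\Delta\log\lambda'(b)=-\frac{\lambda''(0)}{2\eta\lambda'(0)^2}x+O(\sqrt n(x+\kappa))$. Adding these two equations gives (3).

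Finally, $\|\nabla_{\mathbf a}F\|^2=\lambda^2\alpha^2(1+O(x+\kappa^2))$ and $(\partial_bF-\varepsilon)^2-\varepsilon^2=O(xm)$. This gives (4). ∎

**Lemma A.2.** *Let $W=\int_0^y\varphi+V(x)$ and $\mathcal E=m\sqrt n\,(n+\kappa)$. Then*
$$\Delta W=\kappa\xi(x-h)-(\tfrac12+\gamma)x^2+\tfrac12xy^2+O(\mathcal E),\tag{5}$$
$$\Delta(xy)=xy^2-x^2+O(\mathcal E),\qquad \Delta(y^3/3)=hy^2-xy^2+O(\mathcal E).\tag{6}$$
*Consequently, $U=W-(\frac12+\gamma)xy-\frac\gamma3y^3$ satisfies*
$$\Delta U=\kappa\xi(x-h)-\gamma hy^2+O(\mathcal E).\tag{7}$$

*Proof.* By (2), $\Delta\int_0^y\varphi=\varphi(y)(h-x)+\frac12x^2+O(\mathcal E)$. By (3), $P=y+O(n+\kappa)$. Hence
$$\Delta V=x(e^P-1)-hP=(x-h)P+\tfrac12xy^2+O(\mathcal E),$$
$$(x-h)P=(x-h)\varphi(y)-(1+\gamma)x^2+\kappa\xi(x-h)+O(\mathcal E).$$
The terms containing $\varphi$ cancel, which proves (5). For (6), substitute the same estimates into
$$\Delta(xy)=xy(e^P-1)+xe^P\Delta y,\qquad \Delta(y^3/3)=y^2\Delta y+O(m^2\sqrt n).$$
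Equation (7) is a linear combination of (5) and (6). ∎

**Lemma A.3.** *For every policy, $n_t\le Cn_0$ for all $t$. There are a constant $C_0\ge6/\gamma$ and a time $t_1$ such that $W_{t_1}=(1+o(1))C_0\kappa$ and $W_t,n_t=O(\kappa)$ for all $t\ge t_1$.*

*Proof.* Let $Z=W-(\frac12+\frac{2\gamma}3)xy-\frac\gamma9y^3-\kappa y$. Since $V\ge\max(0,x/2-h)$, we have $n\le C(W+\kappa^2)$. For small $n_*$, it follows that $|Z-W|\le\frac12W+C\kappa^2$. By (2), (5) and (6),
$$\Delta Z=\kappa(1+\xi)(x-h)-\tfrac\gamma3(x^2+xy^2+hy^2)+O(\mathcal E).$$
Using $x^2+xy^2+hy^2\ge mn-2m\kappa^2$ and shrinking $n_*$, we obtain
$$\Delta Z\le3\kappa x-\tfrac34\kappa h-\tfrac\gamma4mn .$$
Thus $\Delta Z\le-\kappa h/2$ unless both $x>h/12$ and $n<12\kappa/\gamma$. In that exceptional case $W=O(\kappa)$, so $Z^+\le C_0\kappa$ for a large constant $C_0$.

The initial value $Z_0$ is small but bounded away from zero as $\rho\to0$. By induction, $Z_t\le Z_0$ and $n_t\le Cn_0\le n_*$. Moreover, there is a first time $t_1$ with $Z\le C_0\kappa$, and this bound persists. Before $t_1$ we have $|\Delta Z|\le CZ^2$. Hence $Z_{t_1}$, and so $W_{t_1}$, equals $(1+o(1))C_0\kappa$. ∎

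**Lemma A.4.** *If the slope is removed at time $\tau$, the iterates converge to a point $(\mathbf 0,b_\infty)$. For $\tau\ge t_1$,*
$$4\Gamma_\tau=\sqrt{y_\tau^2+2x_\tau}+O(\kappa).\tag{8}$$

*Proof.* Now $h=0$. Let $\ell=\sqrt{y^2+2x}$ and $N=10(n_\tau+\kappa)$. While $n\le N$, we have
$$\Delta y\le-x/2,\qquad |\Delta W|\le CNx,\qquad W=\tfrac12\ell^2+O(N|y|).$$
Summing gives $|\ell_t^2-\ell_\tau^2|\le CN(\ell_t+\ell_\tau)$, so $\ell_t=\ell_\tau+O(N)$. As $N$ is small, this keeps $n\le N/2$, and the estimates hold forever.

Therefore $y_t$ decreases to a limit, $\sum x_t<\infty$, and $\mathbf a_t\to\mathbf 0$. If $y_\infty>\kappa$, then (3) would make $x_t$ eventually increasing, which is impossible. Hence $y_\infty=-\ell_\tau+O(N)$. Finally, $4\Gamma_\tau=-y_\infty+O(y_\infty^2)$. ∎

### A.2 Proofs of Theorem 3.3 and Corollary 3.4

Take any sequence $T\to\infty$. Pass to a subsequence along which all time averages used below converge, and denote their limits by $\langle\cdot\rangle$. Since $W$ is bounded, so are $y$ and $\log x$. Increments of bounded quantities have average zero.

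By (2), $\langle x\rangle=h(1+O(\kappa))$. By (3), $\langle y\rangle=O(\kappa)$, as stated in Section 4. Put
$$S^2=\langle y^2\rangle,\qquad Q^2=\langle mn\rangle/h,$$
so that $\kappa\le Q=O(\sqrt\kappa)$. The Cauchy–Schwarz inequality gives $\langle m\sqrt n\rangle=O(hQ)$, and hence $\langle\mathcal E\rangle=O(h\kappa Q)$.

Averaging (6) shows that $\langle x^2\rangle$ and $\langle xy^2\rangle$ both equal $hS^2+O(h\kappa Q)$. Thus $Q^2=3S^2+O(\kappa Q)$, so $Q=O(S+\kappa)$. Averaging (7) now gives
$$\gamma S^2=\kappa\big(\langle\xi x\rangle/h-\zeta\big)+O(\kappa S+\kappa^2).\tag{9}$$

By (4), $\|\mathbf g\|^2=\psi(0)x+O(x\sqrt n+h^2)$. Therefore $\hat\zeta=\langle\xi x\rangle/h+O(Q)$, and (9) becomes
$$S^2=\frac\kappa\gamma(\hat\zeta-\zeta)+O(\kappa S+\kappa^2).$$
Solving this quadratic inequality gives $S=\sqrt{\kappa(\hat\zeta-\zeta)_+/\gamma}+O(\kappa)$. By (8),
$$4\langle\Gamma^2\rangle^{1/2}=\sqrt{S^2+2\langle x\rangle}+O(\kappa)=S+O(\kappa).$$
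Since $\kappa=8r$, the theorem follows.

The universal bound in the corollary follows from $\hat\zeta-\zeta\le1$. ERM and SAM have $\hat\zeta=\zeta$. For coin flips of bias $p$, the variables $(\xi_t-p)\|\mathbf g_t\|^2$ are bounded martingale differences, so $\hat\zeta=\zeta=p$ almost surely. For a fixed period, the partial sums of $\xi_t-\zeta$ are bounded. Summation by parts gives $\langle(\xi-\zeta)x\rangle=O(\langle|\Delta x|\rangle)=O(hQ)$, and (9) yields $S=O(\kappa)$. ∎

### A.3 Energy Balance over One Cycle

Let $s_1<s_2<\cdots$ be the times after $t_1$ with $y_{s-1}<0\le y_s$. Define the amplitude of cycle $j$ and the net fall in sharpness on its SAM steps:
$$A_j=\sqrt{2W_{s_j}},\qquad I_j=-\sum_{s_j\le t<s_{j+1}}\xi_t\,\Delta y_t .$$

**Lemma A.5.** *For every policy, $s_1$ exists and $A_1=(1+o(1))\sqrt{2C_0\kappa}$. If $A_j\ge\kappa^{3/4}$, then $s_{j+1}-s_j=(2+o(1))A_j/h$, $A_{j+1}=A_j+O(\kappa)$, and*
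$$\tfrac12(A_{j+1}^2-A_j^2)=\kappa I_j-\big(\tfrac23\gamma+o(1)\big)A_j^3 .\tag{10}$$
*Over this cycle, the empirical distribution of $4\Gamma_\tau/A_j$ tends to the uniform distribution on $[0,1]$, and its maximum tends to $1$.*

*Proof.* Take $s\ge t_1$ with $A=\sqrt{2W_s}\ge\kappa^{3/4}$. Consider the window of times $t\ge t_1$ with $|t-s|\le10A/h$, and let $\bar A$ be the maximum of $\sqrt{2W}$ there. Summing (2) gives $\sum m=O(\bar A)$. Since $|\Delta W|\le C\kappa m$, we get $\bar A^2\le A^2+C\kappa\bar A$. Throughout the window, therefore,
$$\sqrt{2W}=A+O(\kappa),\qquad n=O(A^2),\qquad \textstyle\sum m=O(A).\tag{11}$$
Also $h\log(1/h)=o(A^2)$. Fix $\omega\in(0,\frac14)$.

*The core $|y|\le(1-\omega)A$.* Here $V\ge\omega A^2/2$. This leaves two cases:
$$\text{spike: }\ x\ge\omega A^2/2,\qquad\qquad \text{climb: }\ x\le h\,e^{-\omega A^2/(2h)}.\tag{12}$$
The variable $x$ changes by a factor $1+o(1)$ per step, so the case cannot change during a visit to the core. A spike crosses the core downward in $O(1/(\omega A))=o(A/h)$ steps. A climb crosses it upward, with $\Delta y=(1+o(1))h$.

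*The caps $|y|>(1-\omega)A$.* Here $P$ has the sign of $y$ and $|P|\ge A/2$. Since $V\le2\omega A^2$,
$$-1-2\omega A^2/h\le\log(x/h)\le\log(1/h).$$
A visit therefore lasts at most $5\omega A/h$ steps. Because $\Delta y\le h$, the total variation of $y$ during a visit is $O(\omega A)$. Leaving the upper cap requires $x\ge h/2$, so it starts a spike. Leaving the lower cap requires $x\le2h$, so it starts a climb.

The orbit thus repeats the sequence climb, upper cap, spike, lower cap. Taking $s=t_1$ proves the claim about $s_1$. Now take $s=s_j$. Since $\omega$ is arbitrary, the cycle has length $(2+o(1))A/h$, the variable $y/A$ is asymptotically uniform on $[-1,1]$, and $x=o(A^2)$ at all but a vanishing fraction of steps. Moreover, $y^2+2x\le(1+o(1))A^2$ by (11). Together with (8), this proves the claims about $\Gamma_\tau$.

Finally, sum (7) over the cycle. At its endpoints $U=W+O(h^2)$. We also have
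$$\sum hy^2=(\tfrac23+o(1))A^3,\qquad \sum\mathcal E=O(\kappa A^2),\qquad \sum\xi(x-h)=I_j+O(\kappa A).$$
Since $\kappa=o(A)$, equation (10) follows. ∎

### A.4 Proof of Theorem 3.5

For $t\ge t_1$, Lemmas A.1 and A.3 give
$$\Delta\log G=y+\kappa\xi+O(n),\quad \Delta y=O(n),\quad \Delta\log n=O(\sqrt\kappa),\quad y^2+\kappa^2\le n=O(\kappa).\tag{13}$$
The next lemma uses only (13), boundedness of the gradients, and the fact that $\|\mathbf g\|^2-G$ is constant.

**Lemma A.6.** *There is a constant $M$ such that the following hold whenever $\delta^{(t-t_1)/4}\le\kappa^2G_t$.*

*(a) Suppose that $\xi_{t-1}=\dots=\xi_{t-J}=\chi$ for some $J\ge0$ and $\chi\in\{0,1\}$, and that $|y_t+\kappa\chi|\ge M(n_t+\kappa\delta^{J/2})$. Then $\xi_t=1$ if and only if $y_t+\kappa\chi>0$.*

*(b) If $\xi_t=1$ and $y_t+\kappa\ge Mn_t$, then $\xi_{t+1}=1$. If $\xi_t=0$ and $y_t\le-Mn_t$, then $\xi_{t+1}=0$.*

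*Proof.* Let $q=e^{C\sqrt\kappa}$. For $0\le i\le t-t_1$, (13) implies
$$n_{t-i}\le q^in_t,\qquad |y_{t-i}-y_t|\le Ciq^in_t,\qquad |G_{t-i}/G_t-1|\le Ciq^{2i}\sqrt{n_t},\qquad G_{t-i}\le q^iG_t.$$
For small $\kappa$, we have $(1+i)q^{2i}\le C\delta^{-i/4}$. Hence
$$\Delta G_{t-i}=G_t\big(y_t+\kappa\xi_{t-i}+O(\delta^{-i/4}n_t)\big).$$
Put $B=\delta G_t/(1-\delta)$ and $\bar\xi_t=(1-\delta)\sum_{i\ge1}\delta^{i-1}\xi_{t-i}$, with $\xi=0$ at negative times. Iterating the exact recursion $d_{t+1}=\delta(d_t+\Delta G_t)$ gives
$$d_{t-l}=B\big(y_t+\kappa\bar\xi_{t-l}+O(\delta^{-l/4}n_t)\big),\qquad 0\le l\le t-t_1.\tag{14}$$
The history before $t_1$ contributes $O(\delta^{t-l-t_1})$, which the hypothesis on $t$ absorbs into the error. Its contribution to $\sigma_t$ is absorbed in the same way.

(a) We have $|\bar\xi_{t-l}-\chi|\le\delta^{(J-l)_+}$. By (14) and Minkowski's inequality with weights $(1-\delta)\delta^l$,
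$$d_t/B=y_t+\kappa\chi+O(n_t+\kappa\delta^{J/2}),\qquad \sigma_t/B=|y_t+\kappa\chi|+O(n_t+\kappa\delta^{J/2}).$$
For large $M$, the ratio $d_t/\sigma_t$ has the sign of $y_t+\kappa\chi$ and modulus greater than $\bar c$.

(b) Suppose that $\xi_t=1$ and $p=y_t+\kappa\ge Mn_t$. By (13) and (14),
$$d_{t+1}=\delta d_t+(1-\delta)Bp\,(1+O(1/M)),\qquad d_t\le Bp\,(1+O(1/M)).$$
If $c_t\le0$, then $c_t\sigma_{t+1}\le c_t\delta\sigma_t\le\delta d_t$. If $c_t>0$, then $0<d_t\le(1+C/M)d_{t+1}$, and
$$c_t^2\sigma_{t+1}^2\le\big[\delta(1+C/M)^2+(1-\delta)\bar c^2\big]d_{t+1}^2 .$$
For large $M$, the bracket is at most a constant below $1$. In both cases, $d_{t+1}-c_t\sigma_{t+1}\ge Bp/C$ with $C$ independent of $M$.

Replacing $c_t$ by $c_{t+1}$ costs at most $r\sigma_{t+1}=O(B\kappa\sqrt{n_t})=O(Bp/M)$. Hence $d_{t+1}>c_{t+1}\sigma_{t+1}$. The case $\xi_t=0$ follows by replacing $(d,c,p)$ with $(-d,-c,-y_t)$. ∎

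We now prove the theorem. The bound $W=O(\kappa)$ gives $G_t\ge C^{-1}he^{-C\kappa/h}$, while $s_2-t_1\ge C^{-1}\sqrt\kappa/h$. Lemma A.6 therefore applies at all times $t\ge s_2$.

Consider a cycle $j\ge3$ with $A=A_j\ge\kappa^{3/4}$. Part (a) with $J=0$ gives $\xi=1$ when $y\ge A/2$, and $\xi=0$ when $y\le-A/2$. Now choose $J=O(\log(1/\kappa))$ with $\delta^{J/2}\le\kappa$.

On a climb, part (b) keeps $\xi=0$ while $y\le-CA^2$. Once $y\ge CA^2$, part (a) forces a SAM step within $J$ further steps, and part (b) then keeps $\xi=1$. On a spike, the same argument keeps $\xi=1$ while $y+\kappa\ge CA^2$. It makes $\xi=0$ for the rest of the spike within $J$ steps of reaching $y+\kappa\le-CA^2$.

Each step moves $y$ by $O(A^2)$. All switches thus occur within $\Theta=O(A^2\log(1/\kappa))$ of $y=0$ on climbs, and within $\Theta$ of $y=-\kappa$ on spikes. Since $y$ is monotone in both zones, telescoping gives $I_j=\kappa+O(\Theta)$. As $\kappa\Theta=o(A^3)$, (10) becomes
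$$\tfrac12(A_{j+1}^2-A_j^2)=\kappa^2-\big(\tfrac23\gamma+o(1)\big)A_j^3 .$$

Let $A_*=(3\kappa^2/(2\gamma))^{1/3}$ and fix a small $\omega'>0$. Above $(1+\omega')A_*$, the quantity $A_j^2$ decreases by an amount bounded away from zero uniformly in $j$. Below $(1-\omega')A_*$, it increases. The sequence starts above $A_*$ and has steps $O(\kappa)=o(A_*)$. Hence it never falls below $(1-2\omega')A_*>\kappa^{3/4}$, and it eventually stays within $2\omega'A_*$ of $A_*$.

Part (c) follows from Lemma A.5, because $A_*/4=(3r^2/(2\gamma))^{1/3}$. In late cycles $\Theta=o(\kappa)$, and the edge of SAM is $y=-\kappa+O(\kappa^2)$. This proves (a). Up to a vanishing fraction of steps, SAM is used on the upper half of each climb, which proves (b). ∎

### A.5 Proof of Theorem 3.6

Let $\nu=1-\delta$ and $A_*=\sqrt{3\kappa/\gamma}$. Since $C_0\ge6/\gamma$, the first three amplitudes are at least $(2-o(1))A_*$. Consider a cycle $j\ge3$ with $A=A_j\ge A_*/2$, and fix $\omega$ as in Lemma A.5.

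We have $\nu=o(A)$. Also $\nu A/h\ge C^{-1}\kappa^{-1/2}$, so $\delta^{A/h}$ is smaller than every power of $\kappa$. The moving average satisfies
$$\mu_t-\varepsilon^2=\nu\sum_{i=0}^t\delta^iG_{t-i}-\delta^{t+1}\varepsilon^2 .\tag{15}$$

**Claim 1: SAM is used throughout each spike.** By (4) and (11), $\sum G=O(A)$ and $\sum G^2=O(A^3)$ over the window. Terms older than $A/h$ steps are negligible. Thus (15) gives $|\mu-\varepsilon^2|=O(\nu A)$ during the cycle and the preceding $A/h$ steps. It follows that
$$\sigma_t^2=O(\nu A^3+\nu^2A^2)=o(A^4).$$
On a spike, (12) gives $d_t\ge\omega A^2/C-o(A^2)>c_t\sigma_t$.

**Claim 2: ERM is used throughout each climb.** Let $t$ belong to a climb, and let $s$ be the last time of the preceding spike. Then $t-s\le4A/h$ and $\nu G_s\ge\omega\kappa^2/C$, whereas $\varepsilon^2=O(\kappa^4)$. By (15),
$$\mu_t-\varepsilon^2\ge\tfrac12\nu G_s\delta^{t-s}\ge C^{-1}\omega\kappa^2e^{-8\nu A/h}.$$
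By (12), $G_t\le Ch\,e^{-\omega A^2/(2h)}$. This is smaller, since $h\le\kappa^2$, $\nu=o(A)$ and $A^2/h\to\infty$. Hence $d_t<0\le c_t\sigma_t$.

The caps contribute $O(\omega A)$ to $I_j$, and $\omega$ is arbitrary. Therefore $I_j=(2+o(1))A_j$, and SAM occupies a fraction $o(1)$ of the cycle. Equation (10) becomes
$$\tfrac12(A_{j+1}^2-A_j^2)=(2+o(1))\kappa A_j-\big(\tfrac23\gamma+o(1)\big)A_j^3 .$$
The argument of Appendix A.4 shows that $A_j$ stays above $A_*/2$ and is eventually $(1+o(1))A_*$. Since $A_*/4=\sqrt{3r/(2\gamma)}$, Lemma A.5 gives the distribution of the gains. A uniform variable on $[0,\Gamma_*]$ has root mean square $\Gamma_*/\sqrt3$, which gives the last statement. ∎

### A.6 Proof of Theorem 3.7

We work for $O(1/\kappa)$ steps under the provisional bounds $\|\mathbf w\|=O(\kappa)$ and $x\asymp\kappa^2$. Put $\alpha=\mathbf u^\top\mathbf w$, $\mathbf k=\boldsymbol\Pi\mathbf w$ and $\mathbf z=\mathbf w-\frac\eta2\mathbf g$. The update is
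$$\Delta\mathbf w=-\eta(\mathbf I+\rho\xi\mathbf H)\mathbf g+O(\kappa^3).$$
The remaining components of $\mathbf w$ start at zero, contract, and are forced at order $\kappa^2$. They therefore stay $O(\kappa^2)$. Up to errors $O(\kappa^2)$, we have $\mathbf g=\frac2\eta\alpha\mathbf u$, $\alpha^+=-\alpha$ and $\mathbf z=\mathbf k=\mathbf k^+$.

At a local minimum, $\nabla^3F(\mathbf 0)$ vanishes on $(\ker\mathbf H)^3$. Hence
$$\boldsymbol\Pi\mathbf g=\tfrac12\alpha^2\mathbf v+\alpha\,\boldsymbol\Pi\nabla^3F(\mathbf 0)[\mathbf u,\mathbf k]+\rho^2\boldsymbol\Pi\nabla R(\mathbf 0)+O(\kappa^3).$$
The middle term cancels between consecutive steps, so
$$\boldsymbol\Pi\Delta\mathbf z=-\tfrac\eta2\boldsymbol\Pi(\mathbf g+\mathbf g^+)+O(\kappa^3)=-\eta\big(\tfrac12\alpha^2\mathbf v+\rho^2\boldsymbol\Pi\nabla R(\mathbf 0)\big)+O(\kappa^3).\tag{16}$$
The midpoint rule gives $\mathbf g^+=\mathbf g+\nabla^2\mathcal L(\mathbf z)\Delta\mathbf w+O(\kappa^3)$. Thus $\mathbf u^\top\mathbf g^+=-(1+\frac12y+\frac12\kappa\xi)\,\mathbf u^\top\mathbf g+O(\kappa^3)$. We conclude that
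$$\Delta y=h-x+O(\kappa^3),\qquad \Delta\log x=y+\kappa\xi+O(\kappa^2).\tag{17}$$

While $\xi=\chi$, the variables $(\log(x/h),y/\kappa)$ follow an Euler scheme with step $\kappa$ and local error $O(\kappa^2)$. The orbits of its limiting differential equation are the closed level curves of $E^\chi$. By (17), $E^\chi$ changes by $O(\kappa^4)$ on such a step and by $O(\kappa^3)$ on any step. This gives the claims for ERM and SAM.

Since $\|\mathbf g\|^2=(\mathbf u^\top\mathbf g)^2+O(\kappa^4)$, (13) holds with $G=\|\mathbf g\|^2$, $n\asymp\kappa^2$ and $t_1=0$. Lemma A.6 applies after $O(\log(1/\kappa))$ steps. Initially $y/\kappa$ is bounded above by a constant below $-1$, so the policy settles on ERM within another $O(\log(1/\kappa))$ steps.

The orbit then follows a level curve of $E^0$ until it crosses $y=0$ upward. This crossing is transversal, because $E^0/\kappa^2$ is bounded away from zero. By Lemma A.6, the policy changes to SAM within $O(\log(1/\kappa))$ steps of the crossing. At that point,
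$$E^1=E^0+\tfrac12\kappa^2+o(\kappa^2).$$
The orbit next follows a level curve of $E^1$ until it crosses $y=-\kappa$ downward, again transversally. The policy returns to ERM, and there $E^0=E^1+\frac12\kappa^2+o(\kappa^2)$. Each cycle therefore adds $\kappa^2+o(\kappa^2)$.

For a fixed number of cycles, the rescaled level curves lie in a compact set. Summing (16) bounds $\|\mathbf k\|/\kappa$ by a constant that depends only on that set and the rescaled duration. The provisional bounds, taken with large enough constants, thus hold throughout for small $\rho$. ∎
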